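# On the exact τ-ρ regions of exchangeable and Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all pairs of values that Kendall's $\tau$ and Spearman's $\rho$ can take for an exchangeable copula. The lower boundary conjectured by Schreyer, Paulin and Trutschnig is correct for $\tau\le0$ but fails for small positive $\tau$. We then show that, for every Archimedean copula, $1-\tau$ and $1-\rho$ are the second and third power sums of the eigenvalues of a Hankel operator. This gives $(1-\rho)^2\le(1-\tau)^3$, with equality only under independence, and identifies both boundaries of the Archimedean region for $\tau\ge0$, disproving a second conjecture of the same authors. We also find both boundaries for frailty copulas and deduce that all of these satisfy the Hutchinson–Lai inequalities.

## 1 Introduction

For a copula $A$ with doubly stochastic measure $\mu_A$, Kendall's $\tau$ and Spearman's $\rho$ are
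$$\tau(A)=4\int_{[0,1]^2}A\,d\mu_A-1,\qquad \rho(A)=12\int_{[0,1]^2}A(u,v)\,du\,dv-3 .$$
Daniels (1950) and Durbin and Stuart (1951) proved that
$$\rho\ge\frac{3\tau-1}{2}\qquad\text{and}\qquad\rho\ge\frac{(1+\tau)^2}{2}-1, \tag{1}$$
respectively. Schreyer, Paulin and Trutschnig (2017) found the set of all attainable pairs $(\tau,\rho)$. It equals
$$\Omega=\{(x,y)\in[-1,1]^2:\ \Phi(x)\le y\le-\Phi(-x)\}, \tag{2}$$
with a piecewise concave function $\Phi$ recalled in Section 2. The corresponding problems for the other pairs of classical concordance measures have since been solved, the last ones by Ansari and Rockel (2026) and by Ansari, Rockel and Steinmaßl (2026).

Statistical models usually have more structure than an arbitrary copula, and for such classes much less is known. Schreyer et al. ended their paper with conjectures (C1), (C2) and (C3) for exchangeable, extreme-value and Archimedean copulas, and suggested that subclass problems may be harder than (2). Mroz and Trutschnig (2018) proved the lower bound in (C2). We know of no subsequent work on (C1) or (C3). An older conjecture, due to Hutchinson and Lai (1990), asserted that
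$$-1+\sqrt{1+3\tau}\le\rho\le\min\{\tfrac32\tau,\ 2\tau-\tau^2\} \tag{3}$$
whenever each variable is stochastically increasing in the other. In that generality it is false (Nelsen, 2006; Munroe, Ransford and Genest, 2010).

In this paper we construct an explicit function $\Theta$ and prove (Theorem 3.3) that the region of exchangeable copulas is
$$\Omega_{ex}=\{(x,y)\in[-1,1]^2:\ \Theta(x)\le y\le-\Phi(-x)\}. \tag{4}$$
For Archimedean copulas, where $\rho$ rarely has a closed form, we find real numbers $\lambda_1,\lambda_2,\dots$ such that
$$1-\tau=\sum_k\lambda_k^2,\qquad 1-\rho=\sum_k\lambda_k^3 . \tag{5}$$
This leads to the following bounds, all of which are best possible at every $\tau\in[0,1)$ (Theorems 5.2 and 5.3):
$$\begin{aligned}
1-(1-\tau)^{3/2}&\le\rho\le-\Phi(-\tau)&&\text{for Archimedean copulas,}\\
1-(1-\tau)^{3/2}&\le\rho\le\tfrac12\big(1-\Phi(1-2\tau)\big)&&\text{for frailty copulas.}
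\end{aligned} \tag{6}$$
Frailty copulas include the positively dependent Clayton, Gumbel, Frank and Joe copulas. At $\tau=\frac12$, for example, the range of $\rho$ has endpoints $0.25$ and $0.875$ in general, but $0.646\ldots$ and $0.75$ for frailty copulas.

Section 2 fixes notation. Section 3 studies symmetric shuffles and derives $\Theta$, and Section 4 proves (4). Section 5, which can be read independently of Sections 3 and 4, treats Archimedean copulas. Consequences and open questions follow in Sections 6 and 7. Two calculations are deferred to the Appendix.

## 2 Notation and Preliminaries

We write $M$, $W$ and $\Pi$ for the comonotone, the countermonotone and the independence copula, and refer to Nelsen (2006) for standard facts. A copula is *exchangeable* if $A(u,v)=A(v,u)$. Both $\tau$ and $\rho$ are continuous under uniform convergence.

The number $q:=(1-\tau)/2$ is the probability that two independent observations are discordant, and $1-\rho=6\,\mathbb E(U-V)^2$ for $(U,V)\sim A$. Hence, if rescaled copulas $A_i$ are placed in consecutive squares of side lengths $l_i$ along the diagonal (an *ordinal sum*), then
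$$1-\tau=\sum_il_i^2\big(1-\tau(A_i)\big),\qquad1-\rho=\sum_il_i^3\big(1-\rho(A_i)\big). \tag{7}$$
By reflection, placing them along the antidiagonal gives
$$1+\tau=\sum_il_i^2\big(1+\tau(A_i)\big),\qquad1+\rho=\sum_il_i^3\big(1+\rho(A_i)\big). \tag{8}$$

Set $x_n=-1+\frac2n$ for $n\ge1$. The function in (2) is given by $\Phi(-1)=-1$ and by $\Phi=\Phi_n$ on $[x_n,x_{n-1}]$ for $n\ge2$, where
$$\Phi_n(x)=-1-\frac4{n^2}+\frac{3(1+x)}n-\frac{n-2}{\sqrt2\,n^2\sqrt{n-1}}\,(n-2+nx)^{3/2}.$$
It is attained by the *prototypes*, which consist of copies of $M$ along the antidiagonal with side lengths $u,\dots,u,v$, where $0\le v\le u$.

A *symmetric shuffle* is specified by an involution $\pi$ of $\{1,\dots,n\}$ and lengths $u_i=u_{\pi(i)}\ge0$ with sum one. Put $s_i=u_1+\dots+u_i$ and call $I_i=(s_{i-1},s_i)$ the $i$-th *block*. Let $h$ translate each $I_i$ onto its *partner* $I_{\pi(i)}$. We identify the shuffle with the copula of $(U,h(U))$, $U$ uniform, and write $m_i$ for the midpoint of $I_{\pi(i)}$.

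Symmetric shuffles are dense among exchangeable copulas. Indeed, let $\mu_{ij}=\mu_{ji}$ be the masses that an exchangeable copula gives to the cells of a uniform grid. Split the $i$-th grid interval into pieces $I_{ij}$ of lengths $\mu_{ij}$ and translate $I_{ij}$ onto $I_{ji}$. The resulting shuffle agrees with the copula at all grid points.

## 3 Some results on symmetric shuffles and the function $\Theta$

We call the two-element orbits of $\pi$ *arcs* and the one-element orbits *loops*. The *weight* of an orbit $a$ is $w_a=\sum_{i\in a}u_i$. Orbits of weight zero may be inserted or deleted without changing the copula.

Two arcs $\{i<j\}$ and $\{i'<j'\}$ with $i\le i'$ *cross* if $i'<j\le j'$. In particular, every arc crosses itself. Loops cross nothing. An orbit lies *inside* the arc $\{i<j\}$ if it is contained in $\{i+1,\dots,j-1\}$.

Let $\alpha_a$ be the total weight of the arcs crossing $a$ and $\beta_a$ the total weight of the orbits inside $a$, both being zero for a loop. Put $\omega_a=1-\alpha_a-\beta_a$.

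On the blocks of $a$, the displacement $|h(x)-x|$ equals $D_a:=\beta_a+\alpha_a/2$. Observations from two orbits are discordant with probability $\frac12$ if the orbits cross, with probability $1$ if one lies inside the other, and with probability $0$ otherwise. Therefore
$$q=\sum_aw_a\big(2\beta_a+\tfrac12\alpha_a\big),\qquad 1-\rho=6\sum_aw_aD_a^2 . \tag{9}$$

The next lemma is a symmetric version of a reduction in Section 4 of Schreyer et al. (2017). It is akin to the symmetrization of Zykov (1949).

**Lemma 3.1.** *If weight is redistributed within a set $E$ of pairwise crossing arcs, then $\tau$ is an affine and $\rho$ a concave function of the weights. If $|E|=3$, one of the three weights can be made zero without changing $\tau$ or increasing $\rho$.*

*Proof.* For $a\in E$ the numbers $\alpha_a$ and $\beta_a$ stay constant. For $a\notin E$ they vary affinely, while $w_a$ stays constant. So the first claim follows from (9).

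If $|E|=3$, the possible weights form a triangle. The extreme points of a level set of $\tau$ lie on the boundary of this triangle, and $\rho$ attains its minimum over the level set at one of them. ∎

We now introduce the candidates for the lower boundary.

**Definition 3.2.** A *layered shuffle* consists of squares of side lengths $l_1,\dots,l_p,S,l_p,\dots,l_1$ along the antidiagonal, where $p\ge0$ and $S\ge0$. The squares of side length $l_i$ contain copies of $M$. The central square, called the *core*, contains the shuffle with permutation $(2,1,3)$ and block lengths $(r,r,S-2r)$, where $0\le2r\le S$.

Layered shuffles are symmetric. The shuffle that exchanges the two halves of $[0,1]$ has $(\tau,\rho)=(0,-\frac12)$, so (7) and (8) give
$$\frac{1+\tau}2=2\sum_il_i^2+S^2-2r^2,\qquad\frac{1+\rho}2=2\sum_il_i^3+S^3-6r^3. \tag{10}$$
For $S=1$ we obtain the graph of
$$\Theta_2(x)=1-\tfrac32(1-x)^{3/2},\qquad x\in[0,1].$$

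Next let $r=0$. Suppose that $k\ge1$ of the side lengths equal $u$ and the other $j\in\{1,2\}$ equal $v\le u$. This can be arranged unless $k$ and $j$ are both odd. Writing $n=k+j$, $u=\frac1n+jt$ and $v=\frac1n-kt$, we have
$$\frac{1+\tau}2=\frac1n+kjn\,t^2,\qquad\frac{1+\rho}2=\frac1{n^2}+3kj\,t^2-kjn(k-j)\,t^3 .$$
This curve joins $(x_n,\Phi(x_n))$ to $(x_k,\Phi(x_k))$, and its slope is
$$\frac{d\rho}{d\tau}=\tfrac32(u+v). \tag{11}$$
For $j=1$, which requires $n$ to be odd, it is the graph of $\Phi_n$. For $j=2$ and $n\ge3$ it is the graph of
$$\Theta_n(x)=-1-\frac4{n^2}+\frac{3(1+x)}n-\frac{n-4}{2n^2\sqrt{n-2}}\,(n-2+nx)^{3/2},\qquad x\in[x_n,x_{n-2}].$$

Define $\Theta(-1)=-1$ and, for $n\ge2$ and $x\in[x_n,x_{n-1}]$,
$$\Theta(x)=\begin{cases}\Phi_n(x)&\text{if $n$ is odd,}\\ \min\{\Theta_n(x),\Theta_{n+1}(x)\}&\text{if $n$ is even.}\end{cases} \tag{12}$$
By (2) we have $\Theta_n\ge\Phi$. It follows that $\Theta$ is well defined, continuous and increasing, with $\Theta(x_n)=\Phi(x_n)$. We will use three further properties.

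- Every point of the graph of $\Theta$ other than $(-1,-1)$ is attained by a layered shuffle.
- We have $\Theta\le\Theta_n$ on the whole domain of $\Theta_n$.
- On $[-1,-\frac13]$ the slope of $\Theta$ is at most $\frac34$. This follows from (11), because all curves used there satisfy $2(u+v)\le ku+jv=1$.

**Theorem 3.3.** *A point $(x,y)\in[-1,1]^2$ equals $(\tau(A),\rho(A))$ for some exchangeable copula $A$ if and only if $\Theta(x)\le y\le-\Phi(-x)$.*

**Remark 3.4.** On $[-1,0]$ the function $\Theta$ is the one conjectured in (C1), and $\Theta_3$ also occurs there. For small positive $\tau$, however, (C1) proposes the lower bound $\frac12(-1+6\tau-3\tau^{3/2})$. At $\tau=0.04$ this equals $-0.392$, whereas $\Theta_2(0.04)<-0.41$.

## 4 Proof of the main theorem

The upper bound is part of (2), and so is the lower bound on $[-\frac13,0]$, where $\Theta=\Phi$. By density, the lower bound only has to be proved for symmetric shuffles. We proceed in five steps.

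1. We prove the bound for $\tau\ge0$.
2. We prove it for layered shuffles.
3. We derive optimality conditions for a minimal counterexample.
4. We show that these conditions are contradictory.
5. We construct copulas that fill the region.

### Step 1: Non-negative $\tau$

Put $B=\rho-\frac12(3\tau-1)$ and $\chi=\sum_aw_a\alpha_a$. By (9) we have $\chi\le1-\tau$. Since $1-D_a=\omega_a+\alpha_a/2$, we also have
$$B=\sum_aw_a\big(6D_a(1-D_a)-\tfrac32\alpha_a\big)=\sum_aw_a\big(6\beta_a\omega_a+\tfrac32\alpha_a(1-\alpha_a)\big). \tag{13}$$

We use the theorem of Ahlswede and Katona (1978) in its asymptotic form. In a graph with $N$ vertices and $(\chi+o(1))N^2/2$ edges, the sum of the squared degrees is at most
$$\big(\max\{\chi^{3/2},\ 2\chi-1+(1-\chi)^{3/2}\}+o(1)\big)N^3,$$
and for $\chi\ge\frac12$ the maximum is $\chi^{3/2}$. Replace each orbit $a$ by $(w_a+o(1))N$ vertices, and join two vertices if their orbits cross. For $\chi\ge\frac12$ this yields $\sum_aw_a\alpha_a^2\le\chi^{3/2}$, and hence
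$$B\ge\tfrac32\big(\chi-\chi^{3/2}\big)\qquad\text{if }\chi\ge\tfrac12. \tag{14}$$

The remaining case is covered by the following lemma, which is proved in the Appendix.

**Lemma 4.1.** *If $\chi<\frac12$, then $B\ge3\gamma q-6\gamma^2(1-\gamma)$ for every $\gamma\in[0,\frac17]$.*

**Lemma 4.2.** *Every symmetric shuffle with $\tau\ge0$ satisfies $\rho\ge\Theta(\tau)$.*

*Proof.* Suppose that $\chi\ge\frac12$. The right-hand side of (14) decreases on $[\frac12,1]$, so we may replace $\chi$ by $1-\tau$. The resulting inequality is $\rho\ge\Theta_2(\tau)$.

Now suppose that $\chi<\frac12$. The graph of $\Theta_3$ is parametrized by $q=4v-6v^2$ and $B=6v^2(1-2v)$, with $v\in[0,\frac13]$. If $\tau\ge\frac5{49}$, then $q=4\gamma-6\gamma^2$ for some $\gamma\in[0,\frac17]$. Lemma 4.1 gives $B\ge6\gamma^2(1-2\gamma)$, that is, $\rho\ge\Theta_3(\tau)$.

If $0\le\tau\le\frac5{49}$, then $q\ge\frac{22}{49}$, and the choice $\gamma=\frac17$ gives
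$$B\ge\frac{30}{343}>\frac34\tau\ge\frac32\cdot\frac{\tau(1-\tau)}{1+\sqrt{1-\tau}}=\Theta_2(\tau)-\frac{3\tau-1}2 .\qquad∎$$

### Step 2: Layered shuffles

Call $G\in C^2(\mathbb R)$ *admissible* if $0\le G'\le\frac34$ and $G\le\min\{\Theta,-\frac79\}$ on $[-1,1]$. Note that $\Theta(-\frac13)=-\frac79$.

On $[-1,-\frac13]$ the function $\Theta$ is the supremum of the admissible functions. To see this, extend $\min\{\Theta,-\frac79\}$ to $\mathbb R$ by constants, mollify it, and subtract a small constant. It therefore remains to show that
$$J:=\rho-G(\tau)\ge0$$
for every admissible $G$.

Suppose that $J$ has a local minimum at an interior point of some affine space of parameters. Let $\ell\in[0,\frac12]$ be the value of $\frac23G'(\tau)$ at that point, and put
$$\Lambda=\rho-\tfrac32\ell\,\tau .$$
At that point we have $J'=\Lambda'$ and $J''=\Lambda''-G''(\tau)(\tau')^2$ along every line. This gives the following condition.

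**(O)** $\Lambda$ is stationary, and $\Lambda''\ge0$ in every direction in which $\tau$ is stationary. In particular, the Hessian of $\Lambda$ is not negative definite on any two-dimensional subspace.

**Lemma 4.3.** *For admissible $G$, every layered shuffle satisfies $J\ge0$.*

*Proof.* Fix $p$ and consider a minimizer of $J$. Discard squares of side length zero, and regard a core with $S=2r>0$ as one more pair of copies of $M$. Call the remaining parameters $l_i$ and $S$ the *sizes*, with multiplicities $2$ and $1$ respectively. Call the shuffle *twisted* if $0<2r<S$.

Condition (O) applies to the sizes, subject to total length one, and in the twisted case also to $r$. By (10), up to an additive constant,
$$\tfrac12\Lambda=\sum_z\big(z^3-\tfrac32\ell z^2\big)+3\ell r^2-6r^3,$$
where $z$ runs through the sizes with multiplicity and $r=0$ in the untwisted case. So $z^2-\ell z$ is the same for all sizes, and $\ell=3r$ in the twisted case.

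*Case 1: all sizes equal $1/k$.* An untwisted shuffle gives the point $(x_k,\Theta(x_k))$. For a twisted one, $k$ is odd, $r<\frac1{2k}$, and
$$(\tau,\rho)=\big(x_k-4r^2,\ \Phi(x_k)-12r^3\big).$$
If $k=1$, this point lies on the graph of $\Theta_2$. If $k\ge3$, then $\tau\in[x_{k+2},x_k]$. Moreover, the slope of $\Theta_{k+2}$ is at least $\frac3{2k}$, by (11) and $k(u+v)\ge ku+2v=1$. Hence
$$\Theta(\tau)\le\Theta_{k+2}(\tau)\le\Phi(x_k)-6r^2/k\le\rho .$$

*Case 2: the sizes take two values $u>v$, with $u+v=\ell$.* If two different parameters were equal to $v$, then moving length between them would leave $\tau$ stationary and give $\Lambda''<0$, since $6v<3\ell$. So $v$ has total multiplicity $j\in\{1,2\}$. Let $k$ be the total multiplicity of $u$.

If the shuffle is untwisted, then either $j=2$ and $\rho=\Theta_{k+2}(\tau)$, or $j=1$, $k$ is even and $\rho=\Phi_{k+1}(\tau)=\Theta(\tau)$. In both cases $J\ge0$.

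If it is twisted, then $S>2r>\ell/2>v$. So $S=u$, $j=2$ and $k$ is odd. Since $u+2v<2\ell\le1$, we have $k\ge3$. Change $v$ by $\xi$, every larger size by $-2\xi/k$, and $r$ by $\eta$. The second derivative of $\frac12\Lambda$ in this direction is
$$3(u-v)\big(\tfrac4k-2\big)\xi^2-18r\eta^2 .$$
This form is negative definite, contradicting (O). ∎

### Step 3: Optimality conditions

Suppose that some symmetric shuffle has $\rho<\Theta(\tau)$, and let $N$ be the least number of orbits of such a shuffle. By Step 1 and (2) it has $\tau<-\frac13$, so it has $J<0$ for some admissible $G$.

Fix this $G$, and let $(\pi,u)$ minimize $J$ among all symmetric shuffles with at most $N$ orbits. A minimizer exists by compactness. It is again a counterexample, so it has exactly $N$ orbits, all of positive weight, and $\rho<-\frac79$. By Lemma 3.1, no three distinct arcs cross pairwise. Condition (O) applies to the weights, with $\ell\le\frac12$.

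In the spirit of the variational method of Razborov (2008), we also test the minimizer by adding a new arc. By (9), $\Lambda=1-\frac32\ell+6P$, where
$$P=\sum_aw_a\big(\ell D_a-\tfrac\ell4\alpha_a-D_a^2\big)$$
is a polynomial in the weights.

For $0\le i\le j\le n$, let $z(i,j)$ be a new arc of weight zero whose blocks are inserted at $s_i$ and $s_j$. Let $\Psi(i,j)$ be the partial derivative of $P$ with respect to the weight of this arc. For an existing arc $a=\{i<j\}$ we have
$$\Psi(i,j)=\Psi(i-1,j-1)=\partial P/\partial w_a, \tag{15}$$
because moving weight from $a$ to $z(i,j)$ or to $z(i-1,j-1)$ merely subdivides the blocks of $a$. Identity (15) and the next lemma, which is proved in the Appendix, hold for every real value of $\ell$.

**Lemma 4.4.** *Let $\kappa(t)=\ell\operatorname{sgn}(t)-2t$. Then*
$$\begin{aligned}
\Psi(i,k)-\Psi(i,k-1)&=u_k\,\kappa(m_k-s_i)&&\text{for } i<k,\\
\Psi(k,j)-\Psi(k-1,j)&=u_k\,\kappa(m_k-s_j)&&\text{for } 1\le k\le j .
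\end{aligned}$$

At the minimizer, all derivatives $\partial P/\partial w_a$ have a common value, which we denote by $\Psi_0$.

**Lemma 4.5.** *Let $\{i,j\}$ and $\{i',j'\}$ be arcs with $i<i'<j<j'$.*

*(i) We have $\Psi(k,l)\ge\Psi_0$ whenever $i\le k<i'$ and $j\le l<j'$.*

*(ii) Exactly one of the equalities $i'=i+1$ and $j'=j+1$ holds.*

*Proof.* (i) The arc $z(k,l)$ crosses both given arcs. Move a little weight to it from $\{i,j\}$. By Lemma 3.1 the result can be reduced to $N$ orbits without increasing $J$, so the move cannot have decreased $J$. The initial derivative of $J$ along the move is $6(\Psi(k,l)-\Psi_0)$.

(ii) For $j<l<j'$ we cannot have $i<\pi(l)<i'$, since three arcs would then cross pairwise. Lemma 4.4 therefore gives
$$\Psi(i,j)+\Psi(i'-1,j'-1)-\Psi(i,j'-1)-\Psi(i'-1,j)=2(s_{i'-1}-s_i)(s_{j'-1}-s_j).$$
The left-hand side is non-positive by (15) and (i), so at least one of the equalities holds. If both held, the two arcs could be merged, contradicting the choice of $N$. ∎

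**Lemma 4.6.** *Let $\{i<j\}$ be an arc, let $l>j$, and suppose that $\pi(k)>i$ for $j<k\le l$. Then*
$$\sum_{k=j+1}^lu_k\big(m_k-s_i-\tfrac14\big)\le0 .$$

*Proof.* Move all the weight of $\{i,j\}$ to the arc $z(i,l)$, which crosses it. At the end there are again $N$ orbits. By Lemma 3.1, $\tau$ is affine and $\rho$ is concave along this move.

By (15) and Lemma 4.4, for every real $\ell$ the initial derivative of $\rho-\frac32\ell\tau$ is
$$6\sum_{k=j+1}^lu_k\big(\ell-2(m_k-s_i)\big).$$
Comparing coefficients of $\ell$ shows that $\tau$ decreases. If the asserted inequality failed, then $\rho-\frac34\tau$ would have a negative initial derivative and, being concave, would decrease throughout the move. Since $G'\le\frac34$, $J$ would decrease too, which is impossible. ∎

### Step 4: The contradiction

The reflection $(x,y)\mapsto(1-x,1-y)$ preserves $\tau$, $\rho$ and the number of orbits, so we may apply it freely.

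*The first and last blocks are not loops.* Otherwise the shuffle is an ordinal sum of $M$ and a shuffle of some side length $s\in(0,1)$. By (7), stationarity of $\Lambda$ in $s$ gives $1-\rho=\ell(1-\tau)\le1$, contradicting $\rho<-\frac79$. So there are arcs $\{1,j\}$ and $\{i,n\}$.

*These two arcs are different.* Otherwise the blocks $2,\dots,n-1$ form, after rescaling, a symmetric shuffle with $N-1$ orbits. (If there are no such blocks, then $\rho=-\frac12$.) This inner shuffle satisfies $\rho\ge\Theta(\tau)$. Replace it by a layered shuffle on the graph of $\Theta$ with the same $\tau$. By (8) we obtain a layered shuffle with $J<0$, contradicting Lemma 4.3.

*These two arcs cross.* Otherwise $j<i$, and after a reflection we may assume that $s_j\le\frac12$. The partners of the blocks $j+1,\dots,n$ are disjoint, lie to the right of $s_1$, and have total length at least $\frac12$. They do not fill $(s_1,s_1+\frac12)$, because $I_j$ is not among them. Their mean distance from $s_1$ therefore exceeds $\frac14$, contradicting Lemma 4.6.

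By Lemma 4.5(ii) and a reflection, we may now assume that
$$a=\{1,j\},\qquad b=\{2,n\},\qquad 2<j<n-1 .$$
For the rest of this step, the name of an arc also denotes the length of each of its two blocks.

*The arcs crossing $a$.* By Lemma 4.5(ii), at most one arc other than $a$ and $b$ crosses $a$, and it has the form $c=\{k,j+1\}$ with $2<k<j$. The remaining blocks among $j+1,\dots,n-1$ are permuted among themselves. They fill an interval $(1-b-e,\,1-b)$ with $e\ge0$, so their partners have mean position $1-b-e/2$.

By (15), $\Psi(1,j)=\Psi(1,n-1)=\Psi_0$. If $c$ did not exist, then $e>0$, and Lemma 4.4 would give $\ell=2-2a-2b-e\ge1$. So $c$ exists. Let $t$ be the total length of the blocks $3,\dots,k-1$. The inequality $\Psi(1,j+1)\ge\Psi_0$ from Lemma 4.5(i) reads
$$\ell\ge2b+2t+c .$$
If $e>0$, then Lemma 4.6, applied to $c$ with $l=n-1$, yields
$$\tfrac12\ \ge\ 2\big(1-b-\tfrac e2\big)-2(a+b+t+c)\ \ge\ 1-2b-t\ >\ 1-\ell ,$$
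where we used $2a+2b+2c+t+e\le1$. This contradicts $\ell\le\frac12$. Hence $e=0$ and $j=n-2$, and the equality $\Psi(1,j)=\Psi(1,n-1)$ becomes
$$\ell=2b+2t+c. \tag{16}$$

*The arcs crossing $c=\{k,n-1\}$.* By Lemma 4.5(ii), at most one arc $d$ other than $a$ and $c$ crosses $c$, and its left block is $k-1\ge3$. Put $d=0$ if there is no such arc. The remaining blocks among $3,\dots,k-1$ are permuted among themselves. They fill an interval $(a+b,\,a+b+g)$, where $t=g+d$.

By (15) and Lemma 4.5(i), we have $\Psi(i,n-2)\ge\Psi_0$ for $1\le i\le k-1$, with equality at $i=1$ and at $i=k-1$. Since $s_{n-2}=1-b-c$, Lemma 4.4 gives the following increments along this path.

- Block $2$ contributes $b(\ell-2c-b)$, which must be non-negative.
- The interval of length $g$ contributes $g(2-2a-4b-2c-g-\ell)\ge g(1-2b-\ell)\ge g(\ell-2b)$.
- The left block of $d$ contributes at least $-\ell d$.

The increments sum to zero. Together with (16), this shows that
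$$c\le b+2g+2d\qquad\text{and}\qquad g(\ell-2b)\le\ell d .$$
On the other hand, (16) implies
$$(b+d)(\ell-2b)=\ell d+b(\ell-2b-2d)>\ell d .$$
Thus $g<b+d$, and consequently
$$c<4(b+d). \tag{17}$$

*The second variation.* Replace the lengths $(a,b,c)$ by $(a-\xi-\eta,\ b+\xi,\ c+\eta)$. Then $D_b$ and, if $d$ exists, $D_d$ increase by $\eta$, while $D_c$ decreases by $\xi$. All other displacements stay the same. Since $D_b-D_c=b+c+t$, the quadratic part of the change in $(1-\rho)/6$ is
$$2\big(c\,\xi^2+2(b+c+t)\,\xi\eta+(b+d)\,\eta^2\big).$$
For the arcs $a,b,c$, the factor $2\beta+\frac12\alpha$ in (9) changes by $0$, $3\eta$ and $-\xi$, respectively. So the quadratic part of the change in $q$ is $6\xi\eta-2\xi\eta=4\xi\eta$.

As $\Lambda=\rho+3\ell q-\frac32\ell$, equation (16) shows that the quadratic part of the change in $\Lambda$ is
$$-12\big(c\,\xi^2+c\,\xi\eta+(b+d)\,\eta^2\big).$$
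By (17) this form is negative definite, contradicting (O). Hence $\rho\ge\Theta(\tau)$ for all exchangeable copulas.

### Step 5: Filling the region

The values $x=\pm1$ correspond to $M$ and $W$, so fix $x\in(-1,1)$. Let $A_0$ be a layered shuffle attaining $(x,\Theta(x))$. Let $A_1$ be a prototype, reflected in one coordinate, that attains $(x,-\Phi(-x))$. Being an ordinal sum of copies of $W$, it is exchangeable.

The mixtures $A_t=(1-t)A_0+tA_1$ differ from $M$ and $W$, so $|\tau(A_t)|<1$. We correct their value of $\tau$ as follows.

- If $\tau(A_t)\le x$, place $A_t$ in the central square of side length $\sqrt{(1-x)/(1-\tau(A_t))}$ and complete the diagonal by two copies of $M$.
- If $\tau(A_t)\ge x$, use the side length $\sqrt{(1+x)/(1+\tau(A_t))}$ and complete the antidiagonal by two copies of $W$.

By (7) and (8), this gives a continuous path of exchangeable copulas from $A_0$ to $A_1$ along which $\tau=x$. The intermediate value theorem completes the proof of Theorem 3.3. ∎

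## 5 Archimedean copulas and Hankel operators

Let $\mathcal D$ be the convex set of non-increasing probability densities on $(0,\infty)$. For $f\in\mathcal D$ put $\psi(x)=\int_x^\infty f$. The relation
$$A_f\big(\psi(x),\psi(y)\big)=\psi(x+y)$$
defines an Archimedean copula, and every Archimedean copula arises in this way. The density $e^{-x}$ gives $\Pi$, and $\mathbf 1_{(0,1)}$ gives $W$.

We call $A_f$ a *frailty copula* if $\psi(x)=\mathbb E\,e^{-Zx}$ for a random variable $Z>0$. These are exactly the generators that are valid in every dimension (see McNeil and Nešlehová, 2009).

Consider the Hankel operator
$$(H_fg)(x)=\int_0^\infty2f(x+y)\,g(y)\,dy\qquad\text{on }L^2(0,\infty).$$

**Theorem 5.1.** *For every $f\in\mathcal D$ the operator $H_f$ is self-adjoint and Hilbert–Schmidt, and its eigenvalues $\lambda_k$ satisfy*
$$1-\tau(A_f)=\sum_k\lambda_k^2,\qquad1-\rho(A_f)=\sum_k\lambda_k^3 .$$
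*For a frailty copula, moreover, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$.*

*Proof.* Genest and MacKay (1986) showed that $\tau=1+4\int_0^1\varphi(t)/\varphi'(t)\,dt$, where $\varphi=\psi^{-1}$. Substituting $t=\psi(x)$ gives
$$1-\tau=4\int_0^\infty xf(x)^2\,dx=\iint\big(2f(x+y)\big)^2\,dx\,dy. \tag{18}$$
So the symmetric kernel of $H_f$ is square integrable, and the first identity holds.

Let $X_1,X_2,X_3$ be independent with density $f$. Substituting $u=\psi(x)$ and $v=\psi(y)$ in the definition of $\rho$ gives
$$\rho=12\iint\psi(x+y)f(x)f(y)\,dx\,dy-3=12\,\mathbb P(X_3>X_1+X_2)-3 .$$
The three events that one variable exceeds the sum of the other two are disjoint and equally likely. Hence
$$1-\rho=4\,\mathbb P(X_1,X_2,X_3\text{ are the sides of a triangle}). \tag{19}$$
The sides of a triangle can be written uniquely as $(x+y,\,y+z,\,z+x)$ with $x,y,z>0$. This classical substitution has Jacobian $2$, so
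$$1-\rho=8\iiint f(x+y)f(y+z)f(z+x)\,dx\,dy\,dz=\operatorname{tr}H_f^3=\sum_k\lambda_k^3 .$$

In the frailty case $2f(x+y)=\mathbb E\,[g_Z(x)g_Z(y)]$, where $g_z(x)=\sqrt{2z}\,e^{-zx}$ has norm one. For an orthonormal eigenbasis $(\phi_k)$ we get $\lambda_k=\mathbb E\langle g_Z,\phi_k\rangle^2\ge0$. Parseval's identity then gives $\sum_k\lambda_k=1$. ∎

**Theorem 5.2.** *Every Archimedean copula satisfies*
$$\rho\ge1-(1-\tau)^{3/2},$$
*with equality only for $\Pi$. Every frailty copula also satisfies $0\le\tau<1$ and $\rho\le\frac12\big(1-\Phi(1-2\tau)\big)$.*

*Proof.* The first inequality is $\sum\lambda_k^3\le(\sum\lambda_k^2)^{3/2}$. Equality means that $H_f$ is positive of rank one, so that $2f(x+y)=g(x)g(y)$ almost everywhere for some $g\ge0$. Integrating over $y>t$ gives $2\psi(x+t)=g(x)\int_t^\infty g$. Comparing with $t=0$, and using continuity and $\psi(0)=1$, we find $\psi(x+t)=\psi(x)\psi(t)$. Thus $\psi$ is exponential and $A_f=\Pi$.

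For a frailty copula, $(\lambda_k)$ is a probability vector, so $0\le\tau<1$. Place copies of $M$ with side lengths $\lambda_k$ along the antidiagonal. By (8) and Theorem 5.1, the resulting copula has Kendall's tau $1-2\tau$ and Spearman's rho $1-2\rho$. Now (2) gives $1-2\rho\ge\Phi(1-2\tau)$. ∎

We next show that these bounds leave no gap. Schreyer et al. (2017) already announced that the curve $-\Phi(-x)$ can be approached by Archimedean copulas. The approximability of ordinal sums by Archimedean copulas is due to Klement, Mesiar and Pap (2001). We need a version that preserves the frailty class, and combine it with a homotopy argument like the one used for (2).

**Theorem 5.3.** *Let $0\le x<1$ and $y>1-(1-x)^{3/2}$.*

*(i) If $y<-\Phi(-x)$, then $(x,y)$ is attained by an Archimedean copula.*

*(ii) If $y<\frac12\big(1-\Phi(1-2x)\big)$, then $(x,y)$ is attained by a frailty copula.*

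*Proof.* The map $T(f)=(\tau(A_f),\rho(A_f))$ is continuous in the $L^1$ norm. Indeed, $L^1$ convergence implies uniform convergence of the joint survival functions $\psi(s+t)$, and hence convergence of their survival copulas.

Let $f\in\mathcal D$ be bounded with finite mean $\mu$. For a probability vector $p\in\mathbb R^N$ and $\varepsilon\in(0,1)$ put
$$f_{p,\varepsilon}=\sum_{i=1}^Np_if_i,\qquad f_i(s)=\varepsilon^{1-i}f(\varepsilon^{1-i}s).$$
For $i<j$ we have $\int sf_i(s)f_j(s)\,ds\le\varepsilon\mu\|f\|_\infty$. Likewise, let $X\sim f_i$, $X'\sim f_j$ and an arbitrary $X''$ be independent. They form a triangle with probability at most
$$\mathbb P(|X-X''|\le X')\le2\varepsilon\mu\|f\|_\infty .$$
So all mixed terms in (18) and (19) vanish as $\varepsilon\to0$. Uniformly in $p$,
$$T(f_{p,\varepsilon})\to\Big(1-(1-\tau(A_f))\sum_ip_i^2,\ \ 1-(1-\rho(A_f))\sum_ip_i^3\Big). \tag{20}$$

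Let $p$ travel from $(1,0,\dots,0)$ to $(\frac1N,\dots,\frac1N)$ in one of two ways.

- Along the straight segment, with $f(s)=e^{-s}$, the limit in (20) follows the lower curve in (6) from $(0,0)$ to $(1,1)$, up to a uniform error $O(1/N)$.
- Along the prototype vectors $(u,\dots,u,v,0,\dots,0)$, it follows an upper curve in (6) until it is within $O(1/N)$ of $(1,1)$. For $f(s)=e^{-s}$ this is the frailty curve, starting at $(0,0)$. For $f=\mathbf 1_{(0,1)}$ it is the graph of $x\mapsto-\Phi(-x)$, starting at $(-1,-1)$.

Join the final densities of the lower and the upper path by a segment. By (18), $1-\tau$ is convex in the density, so $\tau>x$ on this segment if $N$ is large and $\varepsilon$ is small.

In case (ii) both paths start at the same density, and we obtain a closed path in the convex set of mixtures of exponential densities.

In case (i) we close the path using the Clayton generators $\psi(s)=(1-\theta s)_+^{1/\theta}$, $0<\theta\le1$. Their densities connect $e^{-s}$, the limit as $\theta\to0$, to $\mathbf 1_{(0,1)}$. They have $\tau=-\theta/(2-\theta)<0$.

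In both cases, for $N$ large and then $\varepsilon$ small, the image of the closed path under $T$ winds once around $(x,y)$. The path can be contracted within the relevant convex set of densities, so $T$ takes the value $(x,y)$ on that set. ∎

## 6 Additional related results

**Corollary 6.1.** *Every frailty copula satisfies the Hutchinson–Lai inequalities (3). The lower one holds for every Archimedean copula with $\tau\ge0$.*

*Proof.* For $\tau\in[0,1]$ we have $\sqrt{1-\tau}\le2/(2+\tau)$ and $\sqrt{1+3\tau}\ge1+\tau$. Therefore
$$1-(1-\tau)^{3/2}\ge\frac{3\tau}{2+\tau}\ge-1+\sqrt{1+3\tau}.$$
By (1) and (2), $\Phi(1-2\tau)\ge\max\{1-3\tau,\ 2(1-\tau)^2-1\}$. Inserting this into Theorem 5.2 gives the upper inequalities. ∎

**Corollary 6.2.** *Every Archimedean copula other than $\Pi$ with $\tau\ge0$ satisfies $\rho>\tau$. In particular, $\tau=\rho=0$ characterizes independence among Archimedean copulas.*

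This is immediate from Theorem 5.2. Capéraà and Genest (1993) obtained $\rho\ge\tau$ under tail monotonicity assumptions, which are not needed here.

**Remark 6.3.** Conjecture (C3) asserts that $\rho\ge(7\tau-2\tau^3)/5$ for Archimedean copulas with $\tau\ge0$. At $\tau=0.7$ this bound is $0.8428$, whereas the true infimum is $1-0.3^{3/2}<0.836$. So (C3) fails, even for frailty copulas.

Finally, consider copulas that, like the elliptical ones, are both exchangeable and *radially symmetric*, meaning that $\mu_A$ is invariant under $(u,v)\mapsto(1-u,1-v)$.

**Corollary 6.4.** *The exact region of the exchangeable, radially symmetric copulas is*
$$\{(x,y)\in[-1,1]^2:\ \Theta(x)\le y\le-\Theta(-x)\}.$$

*Proof.* The class is preserved by reflection in one coordinate, which changes the signs of $\tau$ and $\rho$. So both bounds follow from Theorem 3.3.

Layered shuffles with $r=0$ belong to the class. The curve $\Theta_2$ is attained in the class by placing the shuffle that exchanges two halves between two equal copies of $M$ on the diagonal. Hence both boundaries are attained, and the construction in Step 5 stays within the class. ∎

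## 7 Conclusions and future work

Exchangeability changes the lower boundary of $\Omega$ only on every second interval $[x_n,x_{n-1}]$, where parity prevents a symmetric arrangement of the prototype. The Archimedean structure is far more restrictive, because it turns $1-\tau$ and $1-\rho$ into power sums of one real sequence. For frailty copulas that sequence is a probability vector, which explains why $\Phi$ reappears in a class containing no shuffles.

We have not determined the lower boundary of the Archimedean region for $\tau<0$. Our results give $\rho\ge\max\{\Theta(\tau),\,1-(1-\tau)^{3/2}\}$ there, but we do not claim that this is sharp. For generators valid in a fixed dimension $d\ge3$, Theorems 5.2 and 5.3 give the lower boundary for $\tau\ge0$, while the upper boundary remains open. We also do not know whether Corollary 6.4 holds under radial symmetry alone.

## 8 Appendix

*Proof of Lemma 4.1.* Fix $\gamma\in[0,\frac17]$ and put $R=B-3\gamma q+6\gamma^2(1-\gamma)$.

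We first show that $R>0$ for every symmetric shuffle with $\chi=\frac12$. The function $2\gamma-6\gamma^2(1-\gamma)$ is increasing, so it is at most $\frac{62}{343}<0.181$. If $q\le\frac23$, the claim follows because (14) gives $B>0.219$. If $q\ge\frac23$, the second inequality in (1) gives $B\ge q(2q-1)$. Since $q(2q-1)-3\gamma q$ increases on $[\frac23,1]$, we get $R\ge\frac29-\frac{62}{343}>0$.

Now suppose that $R<0$ and $\chi<\frac12$. If two distinct arcs of positive weight cross, then by Lemma 3.1 $R$ is concave under transfers between them. In one of the two directions, $R$ is therefore non-increasing until a weight vanishes. During this transfer $\chi$ cannot reach $\frac12$. Repeating this and deleting orbits of weight zero, we may assume that no two distinct arcs cross. Then $\alpha_a=w_a$ and $w_a^2\le\chi<\frac12$ for every arc $a$.

By (9) and (13), $B-3\gamma q=\sum_aw_aF(\alpha_a,\omega_a)$, where
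$$F(\alpha,\omega)=\tfrac32\alpha(1-\gamma-\alpha)+6(1-\alpha-\omega)(\omega-\gamma).$$
Orbits with $\omega_a\ge\gamma$, including all loops, contribute non-negative terms.

The remaining arcs are nested, because $\omega_a+\omega_b\ge1$ for two distinct arcs neither of which lies inside the other. If there are no remaining arcs, then $R\ge0$. Otherwise let $y_1,\dots,y_p$ be their weights, listed from the outside inwards, and put $\sigma_k=y_1+\dots+y_k$.

The $k$-th of these arcs has $\sigma_{k-1}\le\omega_a<\gamma$. For $0\le\omega\le\omega_a$ we have
$$\partial F/\partial\omega=6(1-\alpha_a-\omega)+6(\gamma-\omega)\ge0,$$
so this arc contributes at least $y_kF(y_k,\sigma_{k-1})$. Direct expansion shows that
$$\sigma F(\sigma,0)+yF(y,\sigma)-(\sigma+y)F(\sigma+y,0)=3\sigma y\big(1-\gamma-\tfrac{\sigma+y}2\big),$$
which is non-negative for $\sigma,y\ge0$ with $\sigma+y\le1$. By induction on $k$,
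$$R\ \ge\ \sigma_pF(\sigma_p,0)+6\gamma^2(1-\gamma)=6\big(\tfrac{\sigma_p}2-\gamma\big)^2(1-\gamma-\sigma_p).$$
Finally, $\sigma_p=\sigma_{p-1}+y_p<\gamma+2^{-1/2}<1-\gamma$. Hence $R\ge0$, a contradiction. ∎

*Proof of Lemma 4.4.* The new arc $z(i,j)$ has displacement $s_j-s_i$. The derivative of $D_a$ with respect to its weight is half the number of its blocks that lie between the two blocks of $a$. Hence
$$\Psi(i,j)=\ell(s_j-s_i)-(s_j-s_i)^2-\tfrac\ell2\,\alpha(i,j)+K_i+K_j .$$
Here $\alpha(i,j)$ is the weight of the arcs with exactly one element in $\{i+1,\dots,j\}$, and
$$K_i=\tfrac12\sum_{a=\{k,l\}:\ k\le i<l}w_a(\ell-2D_a).$$

Let $y_k$ be the midpoint of $I_k$, and pass from $(i,k-1)$ to $(i,k)$. The first two terms change by $u_k\big(\ell-2(y_k-s_i)\big)$. With the convention $\operatorname{sgn}0=0$,
$$K_k-K_{k-1}=u_k\big(\ell\operatorname{sgn}(m_k-y_k)-2(m_k-y_k)\big).$$
The terms without $\ell$ therefore sum to $-2u_k(m_k-s_i)$. The coefficient of $\ell u_k$ is as follows.

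| Position of the partner | Change of $\alpha$ | Coefficient of $\ell u_k$ |
|---|---|---|
| $\pi(k)>k$ | $2u_k$ | $1-1+1=1$ |
| $\pi(k)=k$ | $0$ | $1+0+0=1$ |
| $i<\pi(k)<k$ | $-2u_k$ | $1+1-1=1$ |
| $\pi(k)\le i$ | $2u_k$ | $1-1-1=-1$ |

In every case it equals $\operatorname{sgn}(m_k-s_i)$, which proves the first identity. The second follows by applying the first to the reflected shuffle, since $\kappa$ is odd. ∎
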